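\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bfseries Depth Patterns of Random Walks and their Non-Gaussian Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
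Depth patterns rank consecutive positions of a multivariate time series by Tukey's halfspace depth. They have been used to compare animal tracks with random walks. We determine the joint limit law of the six pattern frequencies of order three when a random walk is ranked with respect to its own track. The result holds in every dimension $d\ge2$ for Brownian motion observed at renewal times, which includes Gaussian walks and the planar walk with exponential step lengths and uniform turning angles. The fluctuations have order $n^{-1/2}$, but they are not Gaussian. The limit is the sum of a normal vector, an anticipating stochastic integral, and a local time of Brownian motion on the ridges of its own depth function. For the turning rate the integral cancels and the local time enters with a positive sign. Hence independent steps look antipersistent, and the classical turning point test exceeds its level. Replacing depth contours by their tangent hyperplanes restores a standard normal limit.
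\end{abstract}

\section{Introduction}

An ordinal pattern keeps the ranks of a few consecutive values of a time series and discards the values themselves. For a one-dimensional random walk with symmetric, continuously distributed steps, the patterns of order $3$ are well understood. The two monotone patterns have probability $1/4$, the other four have probability $1/8$, and the relative frequencies are asymptotically normal. In particular the \emph{turning rate}, the proportion of local extrema among $n$ observations, is approximately normal with mean $1/2$ and variance $1/(4n)$.

Positions in the plane come without ranks. \citet{BS} proposed to rank them by halfspace depth, and used the resulting \emph{depth patterns} to choose between random walk models for the movement of seal pups. Their limit theorems concern stationary series, and they describe fluctuations only for a known reference distribution. For the random walks in their application they rely on simulation.

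Suppose, then, that an animal takes independent steps in random directions, and that its territory is inferred from its own track. We count how often it switches between moving inwards and moving outwards. How large must this count be before it shows that the animal tends to turn back? The difficulty is that the territory never stabilizes. After rescaling it is the occupation measure of a Brownian path, and its contours depend on the very steps that are being compared.

Our aim is to find the limit law needed for this question, and it differs from the univariate one. Halfspace depth is a minimum over directions, so it has \emph{ridges} along which the minimizing direction jumps. A walker who crosses a ridge can pass a local maximum of depth while going straight ahead. The walk spends about $\sqrt n$ steps next to the ridges which it has itself created, and this is exactly the size of the Gaussian fluctuations. We show that the ridges leave a nonnegative, unbounded random term in the limit of the turning rate, and we show how to remove it.

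Section~\ref{sec:back} contains the definitions and a review of related work. Section~\ref{sec:main} states the limit theorems and reduces them to three propositions. These rest on the stability estimates of Section~\ref{sec:stab} and are proved in Sections~\ref{sec:tan} and~\ref{sec:ridge}. Section~\ref{sec:appl} returns to animal movement, and Section~\ref{sec:disc} discusses what remains open.

\section{Mathematical and historical background}\label{sec:back}

Let $d\ge2$ and let $X_0,\dots,X_n$ be distinct points of $\R^d$. The letters $u,v$ denote unit vectors. We use the depth of \citet{Tukey} for the empirical distribution, multiplied by $n+1$.

\begin{definition}
Put $N(x,u):=\#\{j:\ip{X_j-x}{u}\ge0\}$ and $D(x):=\min_uN(x,u)$. A minimizer is a \emph{minimal direction} at $x$. By $u_i$ we denote any measurable choice of a minimal direction at $X_i$, and we call $X_i+u_i^\perp$ the \emph{tangent hyperplane}.
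\end{definition}

The tangent hyperplane contains no other data point, since otherwise a small tilt would lower the count. Moving it in direction $u_i$ removes $X_i$ from the halfspace, so
\begin{equation}\label{eq:sand}
\ip{X_j-X_i}{u_i}>0\quad\Longrightarrow\quad D(X_j)<D(X_i).
\end{equation}

\begin{definition}
Following \citet{BS}, the \emph{depth pattern} of $(x_1,x_2,x_3)$ is the vector with entries $\#\{l:D(x_l)\ge D(x_k)\}$, $k=1,2,3$. Without ties it is a permutation $\pi\in S_3$. Let $\hat p_n(\pi)$ be its relative frequency among the triples $(X_{i-1},X_i,X_{i+1})$, $0<i<n$. The \emph{depth turning rate} is
\[
\hat q_n:=1-\hat p_n(1,2,3)-\hat p_n(3,2,1).
\]
The \emph{tangent turning rate} $\tilde q_n$ is the proportion of indices $0<i<n$ for which $X_{i-1}$ and $X_{i+1}$ lie on the same side of the tangent hyperplane at $X_i$.
\end{definition}

\begin{definition}\label{def:walk}
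Let $W$ be a standard Brownian motion in $\R^d$. Let the \emph{gaps} $\tau_1,\tau_2,\dots$ be i.i.d., positive and independent of $W$, with $\E\tau_1=1$ and $\E(e^{c\tau_1}+\tau_1^{-c})<\infty$ for some $c>0$. We put $T_j:=\tau_1+\dots+\tau_j$ and consider the random walk $X_j:=W(T_j)$, with steps $\xi_j:=X_j-X_{j-1}$.
\end{definition}

\begin{example}
Constant gaps give the Gaussian walk. If $d=2$ and $\tau_1$ has the $\chi^2_1$ distribution, then $\xi_1$ has characteristic function $(1+|t|^2)^{-1/2}=\int_0^\infty J_0(r|t|)e^{-r}\,dr$. The steps then have uniform directions and exponential lengths. Up to scale this is the null model of \citet[Section~5]{BS}. Since depth is affine invariant, invertible affine images of all these walks are covered as well.
\end{example}

We couple different sample sizes by $W(t)=\sqrt n\,B(t/n)$, with one Brownian motion $B$. Put
\[
\Phi(x,u):=\int_0^11_{\{\ip{B_t-x}{u}\ge0\}}\,dt,
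\]
and let $u(t)$ be a measurable choice of a minimizer of $\Phi(B_t,\cdot)$. For a hyperplane $R=x+u^\perp$, let $L_I(R)$ be the local time at $0$ of $\ip{B-x}{u}$ during the time interval $I$. We abbreviate $L(x,u):=L_{[0,1]}(R)$.

Put $\rho:=(\log n)^2$. We write $x\preceq y$ if $x\le C\rho^Cy$, and $x=O_*(y)$ if $|x|\preceq y$. Positive constants $c,C$ may change from line to line and do not depend on $n$, which is assumed large. A statement holds \emph{typically} if it fails with probability $O(n^{-k})$ for every $k$. Our bounds of this kind are uniform, so polynomially many of them can be used at once. All variables that we integrate have polynomially bounded second moments, and we omit the contribution of atypical events. Typically the gaps are \emph{regular}, by which we mean that for $0\le j<j+k\le n$
\[
\tau_{j+1}\le\rho,\qquad |T_{j+k}-T_j-k|\le\rho\sqrt k,
\]
and that, if $k\ge\rho$, then $k/2\le T_{j+k}-T_j\le2k$ and at least $ck$ of these $k$ gaps exceed $1/2$. Typically, also,
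\begin{equation}\label{eq:mod}
|W(t)-W(t')|\le(\log n)\,(|t-t'|\vee n^{-2})^{1/2}\quad(t,t'\le3n),
\end{equation}
and hence $|X_{j+k}-X_j|\le\rho\sqrt k$.

The earlier work closest to ours falls into four groups.
\begin{enumerate}
\item Ordinal patterns go back to \citet{BP}, and their probabilities for random walks are given by \citet{BSh}. \citet{Bandt} singles out the turning rate as the most important statistic of order $3$. \citet{BMS} prove asymptotic normality for univariate series with linear increments.
\item For stationary multivariate series, \citet{BS} prove asymptotic normality with a known reference distribution, and consistency along random subsequences with an estimated one. For i.i.d.\ samples, \citet{Masse} shows that the limit of the empirical depth is governed by the set of minimal directions.
\item Ranks within a scalar path lead to Brownian occupation functionals. \citet{RW} study the rank of $B_t$ within its past, and \citet{XZ} find the limits of rank correlations of independent walks. In higher dimensions \citet{KVZ} study the faces of the convex hull of a walk, whose vertices are the data points of smallest depth.
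\item \citet{Borodin} and \citet{Jacod} approximate local time at a fixed level by discrete sums, and \citet{Bass} treats Brownian local times on hyperplanes. Our ridges are not fixed in advance, since they depend on the entire path.
\end{enumerate}
We know of no earlier result on the fluctuations of depth patterns of a random walk.

\section{Depth patterns based on the walk's own distribution}\label{sec:main}

From now on $(X_j)$ is as in Definition~\ref{def:walk}. Let $p(\pi)=1/4$ for the two monotone patterns and $p(\pi)=1/8$ for the others. For a fixed $v$, let $\Sigma$ be the asymptotic covariance matrix of the $\sqrt n$-scaled ordinal pattern frequencies of the scalar walk $\ip{X_j}{v}$. Let $\boldsymbol\gamma$ be the vector of their asymptotic covariances with $\ip{X_n}{v}/\sqrt n$. Neither depends on $v$.

\begin{theorem}\label{thm:all}
The expected proportion of triples with a tie in depth is $o(n^{-1/2})$, and
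\[
\sqrt n\,\bigl(\hat p_n(\pi)-p(\pi)\bigr)_{\pi\in S_3}\dto Z+(\Theta_\pi+\Lambda_\pi)_{\pi\in S_3}.
\]
Here $Z\sim\mathcal N(0,\Sigma-\boldsymbol\gamma\boldsymbol\gamma^{\top})$ is independent of $B$. The variables $\Theta_\pi$ and $\Lambda_\pi$ are integrable functionals of $B$, namely the stochastic integrals of Proposition~\ref{prop:tan} and the ridge local times of Proposition~\ref{prop:ridge}.
\end{theorem}

\begin{theorem}\label{thm:turn}
There is an integrable functional $\Lambda\ge0$ of $B$, which is not essentially bounded, such that
\[
\sqrt n\,(\hat q_n-\tfrac12)\dto\tfrac12Z_0+\Lambda,\qquad
\E\hat q_n=\frac12+\frac{\E\Lambda+o(1)}{\sqrt n},
\]
where $Z_0$ is standard normal and independent of $\Lambda$. This limit is not normal. In contrast,
\[
2\sqrt n\,(\tilde q_n-\tfrac12)\dto\mathcal N(0,1).
\]
\end{theorem}

The proofs compare the order by depth with the order seen from the tangent hyperplane. For $2\le i\le n-2$ and $k\in\{\pm1,\pm2\}$ put
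\[
\sigma_{i,k}:=\sgn\bigl(D(X_{i+k})-D(X_i)\bigr),\qquad
\eta_{i,k}(u):=-\sgn\ip{X_{i+k}-X_i}{u}.
\]
These form vectors $\sigma_i$ and $\eta_i(u)$ in $\{-1,0,1\}^4$. We write $\eta_i:=\eta_i(u_i)$, and note that $\eta_i$ has no zero entry.

For $H:\{-1,0,1\}^4\to\R$ and a fixed $v$ put $p_H:=\E H(\eta_2(v))$,
\[
\gamma^+:=\E\bigl[H(\eta_2(v))\ip{X_4-X_2}{v}\bigr],\qquad
\gamma^-:=\E\bigl[H(\eta_2(v))\ip{X_2}{v}\bigr],
\]
$\gamma:=\gamma^++\gamma^-$ and $\varsigma_H^2:=\lim n^{-1}\Var\sum_i\bigl(H(\eta_i(v))-\gamma\ip{\xi_i}{v}\bigr)$.

\begin{proposition}\label{prop:tan}
As $\eps\to0$, the variables
\[
\Theta_H^\eps:=\frac1\eps\int_\eps^{1-\eps}\ip{\gamma^+(B_{t+\eps}-B_t)+\gamma^-(B_t-B_{t-\eps})}{u(t)}\,dt
\]
converge in $L^1$ to a limit $\Theta_H$. Moreover,
\[
n^{-1/2}\sum_i\bigl(H(\eta_i)-p_H\bigr)-Z_n\longrightarrow\Theta_H\quad\text{in }L^1,
\]
where $\E Z_n=0$ and $\E[e^{\mathrm itZ_n}F]\to e^{-\varsigma_H^2t^2/2}\E F$ for all $t\in\R$ and all bounded functionals $F$ of $B$.
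\end{proposition}

Thus $\Theta_H$ is an anticipating integral of the type introduced by \citet{RV}.

Next we describe a straight ridge. For distinct nonzero $g_1,g_2\in\R^d$ let $f(y):=\min(-\ip{g_1}{y},-\ip{g_2}{y})$. Let $(Y_k)$ be a two-sided version of our walk with $Y_0=z(g_1-g_2)/|g_1-g_2|$, $z\in\R$. Put $\sigma^z_k:=\sgn(f(Y_k)-f(Y_0))$ and $\eta^z_k:=-\sgn\ip{Y_k-Y_0}{g}$, where $g=g_1$ if $z>0$ and $g=g_2$ otherwise. If a function $\psi(\sigma,\eta)$ vanishes for $\sigma=\eta$, its \emph{weight} is
\[
\Psi(g_1,g_2):=\int_\R\E\psi(\sigma^z,\eta^z)\,dz.
\]
The weight is bounded, because $\sigma^z=\eta^z$ when $|z|>\max_{|k|\le2}|Y_k-Y_0|$.

\begin{proposition}\label{prop:ridge}
For every such $\psi$, the variables $n^{-1/2}\sum_i\psi(\sigma_i,\eta_i)$ converge in $L^1$ to a functional $\Lambda_\psi$ of $B$. It is the limit of the sums of weighted local times in \eqref{eq:riem}. In particular, it depends on $\psi$ only through $\Psi$, and it does so linearly.
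\end{proposition}

\begin{proposition}\label{prop:unb}
For $\psi^*:=2\cdot1_{\{\sigma_1\ne\eta_1,\ \sigma_{-1}\ne\eta_{-1}\}}$, the variable $\Lambda:=\Lambda_{\psi^*}$ is not essentially bounded.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:turn}]
The indicator that $\sigma\ne\eta$ and $\sigma$ has a zero entry has weight $0$. This proves the claim on ties.

We describe a permutation $\pi$ from its point of middle rank. There are offsets $k,l\in\{\pm1,\pm2\}$ such that $H_\pi(\sigma):=1_{\{\sigma_k=1,\,\sigma_l=-1\}}$ satisfies
\[
(n-1)\hat p_n(\pi)=\sum_iH_\pi(\sigma_i)+O(1)=\sum_iH_\pi(\eta_i)+\sum_i\psi_\pi(\sigma_i,\eta_i)+O(1),
\]
with $\psi_\pi:=H_\pi(\sigma)-H_\pi(\eta)$. Put $\Theta_\pi:=\Theta_{H_\pi}$ and $\Lambda_\pi:=\Lambda_{\psi_\pi}$. Theorem~\ref{thm:all} follows from Propositions~\ref{prop:tan} and~\ref{prop:ridge}, applied to linear combinations of the $H_\pi$.

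For the turning rates take $H(\sigma)=1_{\{\sigma_1\sigma_{-1}\ne-1\}}$. The $H(\eta_i(v))$ are independent fair coins, and $\gamma^\pm=0$ by symmetry. So $\Theta_H=0$ and $\varsigma_H^2=1/4$, which gives the limit of $\tilde q_n$. At a straight ridge $(\sigma^z_1,\eta^z_1)$ and $(\sigma^z_{-1},\eta^z_{-1})$ are i.i.d., with $\E\eta^z_1=0$ and, by concavity of $f$, $\sigma^z_1\le\eta^z_1$. Hence
\[
\E\bigl[H(\sigma^z)-H(\eta^z)\bigr]=\tfrac12(\E\sigma^z_1)^2=2P(\sigma^z_1\ne\eta^z_1)^2=\E\psi^*(\sigma^z,\eta^z).
\]
The ridge term of $\hat q_n$ is therefore $\Lambda\ge0$. This gives the limit law and the expansion of the mean. If the limit were normal, Cram\'er's decomposition theorem would make $\Lambda$ normal or constant. That is impossible for a nonnegative unbounded variable.
\end{proof}

\section{Stability of minimal directions}\label{sec:stab}

In this section we condition on regular gaps. For $0<i<n$ put $n_i:=\min(i,n-i)$, so that $\sum_i1/n_i\preceq1$. The almost minimal directions at $X_i$ form the sets
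\[
U_i(s,\delta):=\{u:N(X_i+\delta u,u)\le D(X_i)+s\},\qquad s,\delta\ge0.
\]
Let $A_i(s,\delta)$ be the diameter of $U_i(s,\delta)$. We omit $\delta$ when it is $0$.

We need upper and lower bounds for the number of data points in a slab, that is, between two parallel hyperplanes. Both are proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:up}
The following statements hold typically.
\begin{enumerate}
\item[(a)] Every slab of width $\delta$ contains $O_*(1+\delta\sqrt k)$ of any $k$ consecutive data points. In particular, $|N(x,u)-N(y,u)|\preceq1+|x-y|\sqrt n$.
\item[(b)] Any two slabs of widths $\delta,\delta'\le n$, whose normals enclose an angle $\vartheta$ with $\sin\vartheta\ge n^{-2}$, share $O_*(1+\delta\delta'/\sin\vartheta)$ data points.
\item[(c)] For given $w\in[1/n,\sqrt n]$ and given $w^2$-separated times in $[0,3n]$, every slab of width $2\rho w$ contains $W$ at $O_*(\sqrt n/w)$ of these times.
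\end{enumerate}
\end{lemma}

An index set $J$, depending only on the gaps, is \emph{$b$-dense} if every subinterval of $[0,T_n]$ of length $\rho^2b/2$ contains at least $c\rho^2b$ times $T_j$ with $j\in J$.

\begin{lemma}\label{lem:low}
For $1\le b\le n$ there are events $G_i(b)$, empty unless $n_i\ge4\rho^2b$, with the following properties.
\begin{enumerate}
\item[(a)] $G_i(b)$ is determined by the differences $W(t)-W(t')$ with $t,t'\notin(T_i-b,T_i+b)$, and $P(G_i(b)^c)\preceq b/n_i$.
\item[(b)] Let $J$ be $b$-dense. Typically, if $G_i(b)$ occurs, every slab of width $\delta\in[b^{-1/2},b^{1/2}]$ at distance at most $\sqrt b$ from $X_i$ contains at least $\delta\sqrt b$ points $X_j$ with $j\in J$ and $|T_j-T_i|\ge b$.
\end{enumerate}
\end{lemma}

The next two propositions are the core of the paper. In both, $s\ge1$ and $0<\alpha\le2$. Shifting a Gaussian coordinate is a familiar way to prove that a minimizer is unique \citep{KP}. The point here is to find shifts which give the right powers of $s/n$ and $\alpha$.

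\begin{proposition}\label{prop:drift}
For $1\le b\le n$,
\[
P\bigl(A_i(s,\delta)\ge\alpha,\ G_i(b)^c\bigr)\preceq\frac{s+\delta\sqrt b}{n_i\alpha^2}.
\]
In particular, $P(A_i(s)\ge\alpha)\preceq s/(n_i\alpha^2)$.
\end{proposition}

\begin{proof}
The last claim is the case $b=n$. For $b<2$ use Lemma~\ref{lem:low}(a). By repeated halving of $b$ it then suffices to prove the bound with $G_i(b)\setminus G_i(2b)$ in place of $G_i(b)^c$. Put $\eps:=(s+\delta\sqrt b)/b$. We may assume $\eps\le\rho^{-C}$ with $C$ large, since otherwise Lemma~\ref{lem:low}(a) suffices again.

The idea is that the counts $N(X_i,u)$ do not change when data points slide along their rays from $X_i$. Put $\phi(t):=\min(|t-T_i|/b,1)$ and
\[
x:=X_i-\tfrac12\bigl(W(T_i+b)+W(T_i-b)\bigr),\qquad \widetilde W(t):=W(t)-X_i+\phi(t)x.
\]
Then $x\sim\mathcal N(0,\frac b2\mathrm{Id})$, and a computation of covariances shows that $x$ is independent of $\widetilde W$. The process $\widetilde W$ determines $G_i(2b)$. Let $f$ be the depth function, in counts, of the points $X_j':=\widetilde W(T_j)/\phi(T_j)$, $j\ne i$. Since $X_j'-x=(X_j-X_i)/\phi(T_j)$, we have $f(x)=D(X_i)-1$. We have thus replaced a point of the track by a Gaussian point which is independent of the reference sample.

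Let $u\in U_i(s,\delta)$, $\delta'>\delta$ and $\ip{y-x}{u}>\delta'$. Then
\begin{align*}
f(y)&\le\#\{j:\ip{X_j-X_i}{u}>\delta'\phi(T_j)\}\\
&\le N(X_i+\delta u,u)+\#\{j:\phi(T_j)<1,\ 0<\ip{X_j-X_i}{u}<\delta\}\\
&\qquad-\#\{j:\phi(T_j)=1,\ \delta\le\ip{X_j-X_i}{u}\le\delta'\}.
\end{align*}
The second term is $O_*(1+\delta\sqrt b)$. On $G_i(b)$ the third is at least $(\delta'-\delta)\sqrt b$, if $b^{-1/2}\le\delta'-\delta\le b^{1/2}$. For a suitable nonrandom $\delta'\preceq\eps\sqrt b$ we get $f(y)<f(x)$. So all elements of $U_i(s,\delta)$ are $\delta'$-normals at $x$ in the sense of Lemma~\ref{lem:geo} below. Conditioning on $\widetilde W$, that lemma gives the bound $O_*(\eps/\alpha^2)P(G_i(2b)^c)$, as required.
\end{proof}

\begin{lemma}\label{lem:geo}
Let $f$ be the depth function of a fixed finite sample. Call $u$ a \emph{$\delta$-normal} at $x$ if $f(y)<f(x)$ whenever $\ip{y-x}{u}>\delta$. If $x\sim\mathcal N(0,r^2\mathrm{Id})$, the set of $\delta$-normals at $x$ has diameter at least $\alpha$ with probability at most $C\delta/(r\alpha^2)$.
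\end{lemma}

\begin{proof}
The sets $K_k:=\{f\ge k\}$ are closed and convex. Replace the first empty one by a single point. Say that $y$ is \emph{below} $x$ if $f(y)<f(x)$, or if $f(y)=f(x)=k$ and $y$ is farther from $K_{k+1}$ than $x$. Two points cannot be below each other. For almost every $x$, let $v$ be the direction from the nearest point of $K_{f(x)+1}$ to $x$. Every $y$ with $\ip{y-x}{v}>0$ is below $x$.

Let $E$ be the event in question. On $E$ some $\delta$-normal $u$ has $|u-v|\ge\alpha/3$. Put $y:=x+t\zeta$ with an independent standard normal vector $\zeta$ and $t:=C\delta/\alpha$. For $C$ large, the wedge $\{\ip{\zeta}{v}\le0,\ \ip{\zeta}{u}>\delta/t\}$ has probability at least $c\alpha$. Hence $P(y\text{ below }x)\ge\frac12+c\alpha P(E)$.

On the other hand, $(y,x)$ has the law of $(x-t\zeta,x)$. Conditioning on $\zeta$ shows that this law is within total variation distance $t\sqrt d/r$ of that of $(x,y)$. Therefore $P(y\text{ below }x)\le\frac12+t\sqrt d/r$.
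\end{proof}

The exponent $2$ of $\alpha$ is what smooth contours would give. The roughness of the path lowers it to $3/2$, the scaling exponent of integrated Brownian motion. As a consequence, the contours bend essentially only at ridges. This resembles the concentration of mass in shocks found by \citet{Sinai} for the Burgers equation with Brownian data.

\begin{proposition}\label{prop:rough}
Let $n^{-1/2}\le\ell\le1$ and $G:=G_i(\ell^2n)$.
\begin{enumerate}
\item[(a)] $P(A_i(s)\ge\alpha,\ G)\preceq(s/n)\,\alpha^{-3/2}\ell^{-d-2}$.
\item[(b)] The probability that $G$ occurs and $U_i(s)$ contains three vectors with mutual distances at least $\alpha$ is $O_*\bigl((s/n)^2(\alpha\ell)^{-3d-2}\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
With a large constant $C_1$ put
\[
w:=\alpha\ell\sqrt n\,\rho^{-C_1},\qquad \eps_0:=\frac{\rho^{C_1}s}{\ell\sqrt n},\qquad \theta:=\frac{s}{n\alpha^{3/2}\ell^{5/2}}.
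\]
We may assume $\theta\le\rho^{-C}$ with $C$ much larger than $C_1$, as both claims are trivial otherwise. Decreasing $w$ by a factor of at most $2\rho^2$, we may also assume $1/n\le w\le1/2$ or $w\ge\rho^2$.

We choose nonoverlapping time intervals of length $w^2$. If $w\le1/2$, we center them at the $T_j$ with $\tau_j>1/2$. If $w\ge\rho^2$, we take consecutive intervals in $[0,T_n]$. Intervals containing $T_i$ are discarded. In both cases the set $J$ of those $j$ for which $T_j$ lies in the middle half of an interval is $\ell^2n$-dense. Condition on $W$ outside the interiors of the intervals, so that independent Brownian bridges remain.

Let $\alpha':=w/(\rho\sqrt n)$, let $v$ run through a maximal $\alpha'$-separated set of unit vectors, and put $m_v:=\min\{N(X_i,u):|u-v|\le\alpha'\}$. An interval with left endpoint $t$ is \emph{$v$-near} if $|\ip{W(t)-X_i}{v}|\le\rho w$. By \eqref{eq:mod}, data points in $v$-near intervals have $|\ip{X_j-X_i}{v}|\le2\rho w$. For data points in the other intervals, and $|u-v|\le\alpha'$, the number $\ip{X_j-X_i}{u}$ exceeds $w$ in modulus and has the sign of $\ip{W(t)-X_i}{v}$.

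(a) Let $\chi$ be the sum of the tent functions of height $1$ over the $v$-near intervals. Write $W=W^\circ-\zeta\chi v$, where $\zeta$ is independent of $W^\circ$ and centered normal with variance $r^2=1/\int\chi'^2$. (If there is no $v$-near interval, the event $E_v$ below is empty by Lemma~\ref{lem:low}(b).) By Lemma~\ref{lem:up}(c), $w^{3/2}n^{-1/4}\preceq r\le w/2$, so that $\eps_0/r\preceq\theta$. Put
\[
\Gamma_v:=\min\{N(X_i,u):|u-v|\ge\alpha/4\}-m_v.
\]
Let $E_v$ be the event that the path is typical, $G$ occurs and $0\le\Gamma_v\le s$. For typical paths, the event in (a) implies $E_v$ for any $v$ within $\alpha'$ of $u_i$.

Start from a path in $E_v$ and increase $\zeta$ by $\eps\in[\eps_0,w]$. Let $u$ attain $m_v$. No point enters its halfspace, and all $X_j$ with $j\in J$ and $0\le\ip{X_j-X_i}{u}\le\eps/3$ leave it. By Lemma~\ref{lem:low}(b), $m_v$ falls by at least $\eps\ell\sqrt n/3$. Now let $|u-v|\ge\alpha/4$. If $\ip{u}{v}\le0$, no point leaves the halfspace of $u$. Otherwise the points which leave it lie in two slabs of widths $\eps$ and $4\rho w$, and there are $O_*(1+\eps w/\alpha)$ of them by Lemma~\ref{lem:up}(b). If $C_1$ is large, the new path has $\Gamma_v>s$.

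Fix $W^\circ$ and divide $[-r\log n,r\log n]$ into cells of length $r/\log n\ge\eps_0$. Within a cell, the values of $\zeta$ which lead to $E_v$ have diameter at most $\eps_0$. If there is such a value, then $\Gamma_v>0$ on the whole of the next cell but one. The density of $\zeta$ is comparable on these two cells. Hence $P(E_v)\preceq\theta P(\Gamma_v>0)$. Finally, $\Gamma_v>0$ forces $|u_i-v|<\alpha/4$, which holds for at most $C(\alpha/\alpha')^{d-1}\preceq\ell^{1-d}$ vectors $v$. Summation over $v$ proves (a).

(b) There are net vectors $v_1,v_2,v_3$ with mutual distances at least $\alpha/2$ such that the $m_{v_k}$ differ by at most $s$. There are $O_*((\alpha\ell)^{3-3d})$ such triples. Fix one. At most one pair has $|v_k+v_l|<\alpha/4$, so we can number the vectors such that $|v_3\pm v_k|\ge\alpha/4$ for $k=1,2$.

Define $\zeta_3$ as in (a) with $v=v_3$, but omit the intervals which are $v_1$-near or $v_2$-near. Define $\zeta_1$ with $v=v_1$, omitting the $v_3$-near intervals and, if $\ip{v_1}{v_2}\ge-1/2$, also the $v_2$-near ones. The two coordinates are independent. By Lemma~\ref{lem:up}(b), the omissions cost only $O_*(1+\eps_0w/\alpha)$ of the points counted in (a) for $\eps=\eps_0$. So for a typical path in $G$, an increase of $\zeta_k$ by $\eps_0$ or more lowers $m_{v_k}$ by more than $2s$.

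Among typical paths, $m_{v_1}$ and $m_{v_2}$ do not depend on $\zeta_3$, and $m_{v_2}$ is nondecreasing in $\zeta_1$. Thus $|m_{v_1}-m_{v_2}|\le s$ confines $\zeta_1$ to an interval of length $\eps_0$. Given $\zeta_1$, the condition $|m_{v_3}-m_{v_1}|\le s$ does the same for $\zeta_3$. Each triple therefore has probability $O_*(\theta^2)$.
\end{proof}

\begin{corollary}\label{cor:A}
With $\kappa:=1/(6d+18)$ we have $n^{-1}\sum_i\E A_i(s)\preceq(s/n)^{1/2+\kappa}$.
\end{corollary}

\begin{proof}
We may assume $s\le n$. Let $G=G_i(\ell^2n)$. Integrating the tail bounds gives $\E[A_i(s);G]\preceq(s/n)^{2/3}\ell^{-d-2}$ and
\[
\E[A_i(s);G^c]\preceq\frac1{n_i}\int_0^2\min(\ell^2n,s\alpha^{-2})\,d\alpha\le\frac{2\ell\sqrt{sn}}{n_i}.
\]
Take $\ell=(s/n)^\kappa$.
\end{proof}

\section{Depth patterns based on tangent hyperplanes}\label{sec:tan}

To prove Proposition~\ref{prop:tan} we remove the dependence of $u_i$ on the neighboring steps, one scale at a time. Put $h_i(u):=H(\eta_i(u))-\E[H(\eta_i(u))\mid\tau]$, where $\tau$ stands for all gaps. By isotropy the subtracted term does not depend on $u$.

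For integers $\rho^5\le a\le n_i$, let $\F_i^a$ be generated by $\tau$, by $X_i$ and by $W$ outside $(T_{i-a},T_{i+a})$. Delete the points $X_j$ with $0<|j-i|<a$. The minimal directions at $X_i$ for the remaining sample form an open set. Let $u_i^a$ be the first of them in a fixed dense sequence. Deletion lowers each count by at most $2a$. So the analogue $U_i^a(\delta)$ of $U_i(2a,\delta)$ for the remaining sample is $\F_i^a$-measurable and satisfies
\begin{equation}\label{eq:red}
\{u_i^a\}\cup U_i(0,\delta)\subset U_i^a(\delta)\subset U_i(4a,\delta).
\end{equation}

Let $\varphi_t$ be the density of $W(t)$. Put $\Delta=X_{i+a}-X_i$, $y=X_{i+2}-X_i$, $T=T_{i+a}-T_i$ and $t=T_{i+2}-T_i$. The law of $(\xi_{i+1},\xi_{i+2})$ given $\F_i^a$ has, with respect to its law given $\tau$, the density
\begin{equation}\label{eq:dens}
\varphi_{T-t}(\Delta-y)/\varphi_T(\Delta)=1+\ip{\Delta}{y}/a+O_*(1/a).
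\end{equation}
The expansion holds typically, and then the density is at most $2$. The two preceding steps are conditionally independent of these and behave in the same way. For $\F_i^a$-measurable $v$ and $\alpha$, and $0<|k|\le2$, it follows that
\begin{equation}\label{eq:split}
P\bigl(|\ip{X_{i+k}-X_i}{v}|\le\alpha|X_{i+k}-X_i|\bigm|\F_i^a\bigr)\le C\alpha.
\end{equation}
Put $h_i^a(u):=\E[h_i(u)\mid\F_i^a]$. Since $\E[h_i(u)\mid\tau]=0$ and $\E[|h_i(u)-h_i(v)|\mid\tau]\le C|u-v|$, we also obtain
\begin{gather}
h_i^a(u)=a^{-1}\ip{\gamma_i^+(X_{i+a}-X_i)+\gamma_i^-(X_i-X_{i-a})}{u}+O_*(1/a),\label{eq:exp}\\
|h_i^a(u)|\preceq a^{-1/2},\qquad|h_i^a(u)-h_i^a(v)|\preceq a^{-1/2}|u-v|.\label{eq:lip}
\end{gather}
Here $\gamma_i^\pm$ is defined like $\gamma^\pm$, at time $i$ and conditionally on $\tau$. It is a function of four consecutive gaps with mean $\gamma^\pm$ and exponential tails. Typically, all sums of $l$ consecutive terms $\gamma_i^\pm-\gamma^\pm$ are therefore $O_*(\sqrt l)$.

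\begin{proof}[Proof of Proposition~\ref{prop:tan}]
We use a covariance bound of Efron--Stein type \citep{ES}. Write $\E_i:=\E[\,\cdot\mid\F_i^b]$ and suppose that $\E_iY_i=0$ for all $i$. If $|i-j|\ge2b$, then $\E_i$ and $\E_j$ integrate out independent bridges and so commute. Hence $\E Y_iY_j=\E[(Y_i-\E_jY_i)(Y_j-\E_iY_j)]$, and
\begin{equation}\label{eq:cov}
\sum_{|i-j|\ge2b}|\E Y_iY_j|\le\sum_{|i-j|\ge2b}\E(Y_i-Y_i^{(j)})^2,
\end{equation}
where $Y_i^{(j)}$ is computed after resampling the path given $\F_j^b$. The right side will be controlled by Lemma~\ref{lem:infl} below.

\emph{Step 1: intermediate scales.} Put $V_a:=n^{-1/2}\sum_{n_i\ge a}h_i^a(u_i^a)$. We claim that for every $c_0>0$ there is $c>0$ with
\begin{equation}\label{eq:V}
\E|V_a-V_b|\preceq n^{-c}\qquad\text{if }n^{c_0}\le a\le b\le3a\le n^{1-c_0}.
\end{equation}
The terms with $n_i<b$ contribute $O_*(\sqrt{a/n})$. By \eqref{eq:lip} and Corollary~\ref{cor:A}, changing the direction in the $i$-th term of $V_a$ within $U_i(s)$, for all $i$ and some $s\preceq a$, costs $O_*((a/n)^\kappa)$ in $L^1$. It remains to bound the sum of $Y_i:=h_i^a(u_i^b)-h_i^b(u_i^b)$. By \eqref{eq:lip} and Lemma~\ref{lem:infl}, the right side of \eqref{eq:cov} is $O_*(n(a/n)^\kappa)$.

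Put $k:=n^{c_0/10}$ and split the indices into blocks $I$ of lengths between $ka$ and $2ka$. On runs of about $\sqrt a$ indices with a common direction, we may replace $\gamma_i^\pm$ by $\gamma^\pm$ in \eqref{eq:exp} at an average cost of $O_*(a^{-3/4})$ per index. Summing, we get uniformly in $v$
\[
\sum_{i\in I}h_i^a(v)=\gamma\ip{X_{\max I}-X_{\min I}}{v}+O_*(\sqrt a),
\]
and the same for $h_i^b$. By Lemma~\ref{lem:up}(a), $u_i^b\in U_j(s)$ for all $i,j\in I$, where $s\preceq\sqrt{kan}$. So $|\sum_{i\in I}Y_i|\preceq\sqrt a\,(1+kA_j(s))$ for each $j\in I$. Averaging over $j$ and using Corollary~\ref{cor:A} yields
\[
\sum_I\E\Bigl(\sum_{i\in I}Y_i\Bigr)^2\preceq\frac nk\bigl(1+k^2(ka/n)^{1/4}\bigr)\preceq\frac nk.
\]
This controls the products of equal or adjacent blocks in $\E(\sum Y_i)^2$, and \eqref{eq:cov} controls the others. Thus \eqref{eq:V} holds.

\emph{Step 2: the integral.} Let $n^{-1/5}\le\eps\le n^{-1/7}$ and $a=\lfloor\eps n\rfloor$. If $|nt-i|\le\sqrt n$, then $|\sqrt nB_t-X_i|\preceq n^{1/4}$. By Lemmas~\ref{lem:up}(a) and~\ref{lem:loc}(c), $u(t)\in U_i(s)$ with $s\preceq n^{3/4}\le a$. The two replacements of Step~1 therefore turn $u_i^a$ into $u(t)$ and $\gamma_i^\pm$ into $\gamma^\pm$. After replacing the increments of $X$ by those of $\sqrt nB$, we obtain
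\[
\E|V_a-\Theta_H^\eps|\preceq\eps^\kappa+n^{1/2}a^{-3/4}+n^{3/4}/a.
\]
Taking $n=\lceil\eps^{-6}\rceil$ and using \eqref{eq:V}, we find $\E|\Theta_H^\eps-\Theta_H^{\eps'}|\le C\eps^c$ for $\eps\le\eps'\le2\eps$. Hence $\Theta_H$ exists. Put $m:=\lceil n^{\kappa/20}\rceil$. Applying \eqref{eq:V} $O(\log n)$ times gives $V_m\to\Theta_H$ in $L^1$.

\emph{Step 3: the smallest scale.} By \eqref{eq:red}, \eqref{eq:split} and Corollary~\ref{cor:A},
\[
\sum_{n_i\ge m}\E|h_i(u_i)-h_i(u_i^m)|\le C\sum_i\E A_i(4m)=o(\sqrt n).
\]
Now put $Y_i(v):=h_i(v)-h_i^m(v)$ and $Y_i:=Y_i(u_i^m)$. By \eqref{eq:split}, for $\F_i^m$-measurable $v,v'$,
\begin{equation}\label{eq:Y}
\E|Y_i(v)-Y_i(v')|\le C\E|v-v'|.
\end{equation}
This remains true if $v'$ also depends on independent resampling variables. Split the indices into blocks $I$ of length $M:=m^4$ and a shorter remainder. Let $Y_I$ be the sum of the $Y_i$ over those $i\in I$ which are at distance at least $m$ from both ends of $I$, and define $Y_I(v)$ likewise. By \eqref{eq:cov}, \eqref{eq:Y} and Lemma~\ref{lem:infl}, the sum of the omitted $Y_i$ has second moment $O_*(nm^2/M+nm(m/n)^\kappa)=o(n)$. So the stated $L^1$ convergence holds with
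\[
Z_n:=S+S',\qquad S:=\frac1{\sqrt n}\sum_IY_I,\qquad S':=\frac1{\sqrt n}\sum_i\bigl(\E[H(\eta_i(v))\mid\tau]-p_H\bigr).
\]

\emph{Step 4: conditional variances.} Let $\F_I$ be generated by $\tau$ and the path outside the interior of $I$. Then $\E[Y_I\mid\F_I]=0$. With $\varsigma^2:=\lim n^{-1}\Var\sum_i(h_i(v)-\gamma\ip{\xi_i}{v})$ we claim that
\begin{equation}\label{eq:var}
n^{-1}\sum_I\E\bigl|\E[Y_I^2\mid\F_I]-\varsigma^2M\bigr|\longrightarrow0.
\end{equation}
Let $v_I$ be a minimal direction at $X_{\min I}$ for the sample without the interior of $I$. It is $\F_I$-measurable and lies in $U_i(s)$ for $i\in I$, where $s\preceq\sqrt{Mn}$. By \eqref{eq:Y} and Corollary~\ref{cor:A}, replacing $Y_I$ by $Y_I(v_I)$ in \eqref{eq:var} costs $O_*(M(M/n)^{1/4})$.

For fixed $v$, only pairs with $|i-j|<2m$ contribute to $\E[Y_I(v)^2\mid\F_I]$. Each involves at most $4m$ consecutive steps. As in \eqref{eq:dens}, their laws given $\F_I$ and given $\tau$ differ by $O_*(\sqrt{m/M})$ in total variation. Up to $o(M)$ we may thus condition on $\tau$ alone. The result does not depend on $v$. It is a sum of at most $M$ terms which have size $O(m)$ and are $O(m)$-dependent, so its standard deviation is $o(M)$.

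It remains to show that $\E Y_I(v)^2/M\to\varsigma^2$. The remainders in \eqref{eq:exp}, with $a=m$, are centered and $O(m)$-dependent. In the sum of the linear terms over the block, the coefficient of $\ip{\xi_j}{v}$ is a function of $\tau$, equal to $\gamma+O_*(m^{-1/2})$ for all but $O(m)$ indices $j$. So the block sum of $h_i^m(v)-\gamma\ip{\xi_i}{v}$ has second moment $O_*(M/m+m)=o(M)$. This proves \eqref{eq:var}.

\emph{Step 5: the normal limit.} We use Stein's method for characteristic functions, as in \citet{Bolt}. Let $F$ be the product of a function of $\tau$ and a function of a fixed number of the $X_j$, both bounded by $1$ in modulus. Resample the path given $\F_I$, and let $F^I$ and $S^I$ be the new values of $F$ and of $n^{-1/2}\sum_{I'\ne I}Y_{I'}$. Given $\F_I$, they are independent of $Y_I$. We have $F^I=F$ for all but boundedly many $I$. Moreover $S-S^I=(Y_I+R_I)/\sqrt n$, where $|Y_I|\le CM$ and, by \eqref{eq:Y} and Lemma~\ref{lem:infl}, $\sum_I\E|R_I|\preceq nM(M/n)^\kappa=o(n/M)$. A Taylor expansion and \eqref{eq:var} give, locally uniformly in $t$,
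\begin{align*}
\E[Se^{\mathrm itS}F]&=n^{-1/2}\sum_I\E\bigl[Y_I(e^{\mathrm itS}F-e^{\mathrm itS^I}F^I)\bigr]\\
&=\frac{\mathrm it}n\sum_I\E\bigl[Y_I^2e^{\mathrm itS^I}F^I\bigr]+o(1)=\mathrm it\varsigma^2\E[e^{\mathrm itS}F]+o(1).
\end{align*}
Solving this differential equation yields $\E[e^{\mathrm itS}F]=e^{-\varsigma^2t^2/2}\E F+o(1)$.

The variable $S'$ is a function of $\tau$, hence independent of $B$. By the central limit theorem for finitely dependent sequences it is asymptotically normal, with variance $\varsigma_H^2-\varsigma^2$. For fixed $t$, take $e^{\mathrm itS'}$ as the first factor of $F$. Since $X_{\lfloor nr\rfloor}/\sqrt n\to B_r$ in probability, the proposition follows for bounded continuous functions of finitely many $B_r$. It extends to all bounded functionals by approximation in $L^1$.
\end{proof}

\begin{lemma}\label{lem:infl}
Let $\rho^5\le a\le b\le n$. For each $j\le n-b$, let $W^{(j)}$ be obtained by resampling $W$ given a $\sigma$-field which contains $\tau$ and the path outside $(T_j,T_{j+b})$. Then
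\[
\sum_j\ \sum_{i\notin(j,j+b),\ n_i\ge a}\E|u_i^a(W)-u_i^a(W^{(j)})|\preceq nb\,(b/n)^\kappa.
\]
\end{lemma}

\begin{proof}
Call the two directions $u$ and $u'$. Both lie in $U_i(6b)$. The old and the new points lie within $\rho\sqrt b$ of $X_j$. Suppose that neither $X_i+u^\perp$ nor $X_i+u'^\perp$ comes this close to $X_j$. Then both counts are unchanged, so both directions are minimal for both reduced samples, and our selection rule gives $u=u'$. As $W$ and $W^{(j)}$ are exchangeable,
\[
\E|u-u'|\le2\E\bigl[A_i(6b);\ |\ip{X_j-X_i}{u}|\le\rho\sqrt b\bigr].
\]
The last condition holds for $O_*(\sqrt{bn})$ values of $j$. Now apply Corollary~\ref{cor:A}.
\end{proof}

\section{Depth patterns on ridges}\label{sec:ridge}

We call $(i,k)$ a \emph{defect} if $\sigma_{i,k}\ne\eta_{i,k}$, and we call $|u_i-u_{i+k}|$ its \emph{angle}. Lemma~\ref{lem:def} below shows that almost all defects have a substantial angle. They are then counted with the following facts about local times, which are proved in Appendix~\ref{app:loc}.

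\begin{lemma}\label{lem:loc}
The following statements hold typically, (a) and (c) for all $u,u'$ and all $|x|,|x'|\le\rho$.
\begin{enumerate}
\item[(a)] $L(x,u)\preceq1$ and $|L(x,u)-L(x',u')|\preceq(|x-x'|+|u-u'|)^{1/3}$. For a given interval $I$, all parallel hyperplanes $R,R'$ at distance $r$ satisfy $|L_I(R)-L_I(R')|\preceq(|I|r)^{1/3}$.
\item[(b)] Fix a hyperplane. Let $z_i$ be the signed distance of $X_i$ from it, and $\lambda_t$ the local time of $W$ on it. Let $\phi(z,\boldsymbol\xi_i)$, where $\boldsymbol\xi_i=(\xi_{i-1},\dots,\xi_{i+2})$, be bounded by a constant and vanish for $|z|>w$, where $1\le w\le n$. With $\bar\phi:=\int\E\phi(z,\boldsymbol\xi_2)\,dz$,
\[
\sum_{j\le i<j+k}\phi(z_i,\boldsymbol\xi_i)=\bar\phi\,(\lambda_{T_{j+k}}-\lambda_{T_j})+O_*(w^2k^{1/4}),\qquad 2\le j<j+k<n.
\]
\item[(c)] $N(\sqrt nx,u)=n\Phi(x,u)+O_*(\sqrt n)$, and for $|\delta|\le\sqrt n$
\[
N(\sqrt nx+\delta u,u)=N(\sqrt nx,u)-\delta\sqrt n\,L(x,u)+O_*\bigl((1+\delta^2)n^{1/4}\bigr).
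\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Let $\nu$ be a power of $2$ and $\nu\le n\le2\nu$. With a small constant $\eps>0$ put
\[
\beta:=\nu^{-\eps},\qquad m:=\nu^{\eps^2},\qquad\ell:=\nu^{-\eps^3},\qquad\alpha:=\ell^{2d+6}.
\]
We choose $\eps$ so small that, for the finitely many exponents occurring below, powers of $1/\ell$ are dominated by powers of $m$, these by powers of $1/\beta$, and these by powers of $n$.

Divide $[0,1]$ into $\lceil\nu/m\rceil$ equal intervals $I$. Let $x_I$ be the value of $B$ at the left endpoint, and
\[
U_I:=\{u:\Phi(x_I,u)\le\min\Phi(x_I,\cdot)+m^{5/8}\nu^{-1/2}\}.
\]
We call $I\subset[\nu^{-1/3},1-\nu^{-1/3}]$ a \emph{ridge interval} if $L(x_I,u)\ge\ell/2$ for all $u$, and if there are $v_1,v_2\in U_I$ with $|v_1-v_2|\ge\alpha$ such that the caps $K_k:=\{u:|u-v_k|\le\beta\}$ cover $U_I$. In that case choose $v_1,v_2$ measurably, and let $g_k$ be a point of $\nu^{-1}\mathbb Z^d$ nearest to $L(x_I,v_k)v_k$. Then $|g_k|\ge\ell/3$ and $|g_1-g_2|\ge\ell\alpha/3$. Let $R_I$ be the hyperplane on which the two affine functions $y\mapsto\min_{K_k}\Phi(x_I,\cdot)-\ip{g_k}{y-x_I}$ agree, and put
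\begin{equation}\label{eq:riem}
\Lambda_\psi^\nu:=\sum_{\text{ridge intervals }I}\Psi(g_1,g_2)\,L_I(R_I).
\end{equation}
This is a functional of $B$. We will show that
\begin{equation}\label{eq:goal}
\E\Bigl|n^{-1/2}\sum_i\psi(\sigma_i,\eta_i)-\Lambda_\psi^\nu\Bigr|\preceq\ell .
\end{equation}
The value $n=2\nu$ belongs to two consecutive ranges, so $\E|\Lambda_\psi^\nu-\Lambda_\psi^{2\nu}|$ is summable, and the proposition follows.

\emph{Step 1: reduction to ridge intervals.} Say that $i$ belongs to $I$ if $T_i/n\in I$. Lemmas~\ref{lem:up}(a) and~\ref{lem:loc}(c) give $N(X_j,u)=n\Phi(x_I,u)+O_*(\sqrt{mn})$ for $|j-i|\le2$. Hence
\[
u_j\in U_I\subset U_i(s),\qquad s:=2m^{5/8}\sqrt n.
\]
Between $cm$ and $Cm$ indices belong to a ridge interval, and all of them have $A_i(s)\ge\alpha$. By Proposition~\ref{prop:drift}, the expected number of ridge intervals is
\begin{equation}\label{eq:num}
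O_*(\sqrt n\,m^{-3/8}\alpha^{-2}).
\end{equation}

Consider a defect $(i,k)$ with angle larger than $\alpha$ for which $G_i(\ell^2n)$ occurs. Then $n_i\ge\ell^2n$, so $i$ belongs to some $I\subset[\nu^{-1/3},1-\nu^{-1/3}]$. Every slab of width $1$ through $X_i$ contains at least $\ell\sqrt n$ points, so $L(x_I,\cdot)\ge\ell/2$ by Lemma~\ref{lem:loc}(a),(c). Either $I$ is a ridge interval, or $U_i(s)$ contains three vectors with mutual distances at least $\beta$. By Proposition~\ref{prop:rough}(b), the expected number of indices of the second kind is $O_*(m^{5/4}(\beta\ell)^{-3d-2})$. Together with Lemma~\ref{lem:def}, this shows that the expected number of defects outside ridge intervals is $O_*(\ell\sqrt n)$.

\emph{Step 2: straightening a ridge.} Let $I$ be a ridge interval, $o:=\sqrt nx_I$, and
\[
f_k(y):=n^{-1/2}\min_{K_k}N(o,\cdot)-\ip{g_k}{y-o},\qquad k=1,2,
\]
with $f_k(0)$ rounded to a multiple of $1/n$. For $|y-o|\preceq\sqrt m$, Lemma~\ref{lem:loc}(a),(c) gives
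\[
\Bigl|n^{-1/2}\min_{K_k}N(y,\cdot)-f_k(y)\Bigr|\preceq\sqrt m\,\beta^{1/3}+mn^{-1/4},
\]
so this error is less than $\beta^{1/4}$. All minimal directions at the points in question lie in $K_1\cup K_2$. Therefore, for $i$ belonging to $I$, the pair $(\sigma_i,\eta_i)$ equals the corresponding pair for the straight ridge $\min(f_1,f_2)$, unless one of the numbers
\[
f_1(X_i)-f_2(X_i),\qquad f_k(X_j)-f_l(X_i)\quad(0<|j-i|\le2,\ k,l\in\{1,2\})
\]
is at most $2\beta^{1/4}$ in modulus.

The pair $(f_1,f_2)$ and the set of indices belonging to $I$ range over polynomially many possibilities. For typical statements we may thus treat them as nonrandom. Since $\E\tau_1^{-c}<\infty$, a step falls into a given slab of width $\delta$ with probability at most $C\delta^c$. So each exceptional event has probability at most $C(\beta^{1/4}/(\ell\alpha))^c\le1/m$, given the walk before the last step involved. By the restart principle of Appendix~\ref{app:count}, only $O_*(1)$ indices are exceptional.

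Now apply Lemma~\ref{lem:loc}(b) to the straight ridge. We can cut off at $w=2\rho$, which typically changes no term and changes the weight negligibly. The local time accumulated during one gap is $O_*(1)$. By Lemma~\ref{lem:loc}(c), the hyperplane $\{f_1=f_2\}$, which is parallel to $\sqrt nR_I$, is at distance $O_*(1/(\ell\alpha))$ from it. With Lemma~\ref{lem:loc}(a) we obtain
\[
\sum_{i\text{ belongs to }I}\psi(\sigma_i,\eta_i)=\sqrt n\,\Psi(g_1,g_2)L_I(R_I)+O_*\bigl(m^{1/3}/(\ell\alpha)\bigr).
\]
By \eqref{eq:num}, the errors add up to $O_*(\sqrt n\,m^{-1/24}\ell^{-1}\alpha^{-3})$ in expectation. This proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:def}
Let $n^{-\kappa}\le\ell\le1$. The expected number of defects $(i,k)$ for which $G_i(\ell^2n)$ fails or the angle is at most $\ell^{2d+6}$ is $O_*(\ell\sqrt n)$.
\end{lemma}

\begin{proof}
Let $(i,k)$ be a defect and $y:=X_{i+k}-X_i$. By \eqref{eq:sand}, $\ip{y}{u_i}<0$ and $D(X_{i+k})\le D(X_i)$. By \eqref{eq:sand} at $X_{i+k}$, also $\ip{y}{u_{i+k}}\ge0$. If the angle is at most $2\alpha$, both scalar products are at most $2\alpha|y|\le4\rho\alpha$ in modulus. Hence $u_i,u_{i+k}\in U_i(0,4\rho\alpha)$.

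Put $a:=\lceil\rho^5\rceil$ and ignore the indices with $n_i<a$. The event $G:=G_i(\ell^2n)$ lies in $\F_i^a$. Let $E$ be $G$ or $G^c$. By \eqref{eq:red} and \eqref{eq:split}, the probability that $E$ occurs and $(i,k)$ is a defect with angle in $(\alpha,2\alpha]$ is at most
\[
C\alpha\,P\bigl(A_i(4a,4\rho\alpha)\ge\alpha,\ E\bigr)+C\E A_i(4a).
\]
In the same way, angles at most $1/n$ contribute at most $C/n+C\E A_i(4a)$. By Corollary~\ref{cor:A}, $\sum_i\E A_i(4a)\preceq n^{1/2-\kappa}$.

For $E=G^c$, Lemma~\ref{lem:low}(a) and Proposition~\ref{prop:drift} bound the first term, up to logarithms, by
\[
\frac\alpha{n_i}\min\Bigl(\ell^2n,\frac{1+\alpha\ell\sqrt n}{\alpha^2}\Bigr)\le\frac{2\ell\sqrt n}{n_i}.
\]
For $E=G$ we have $U_i(4a,4\rho\alpha)\subset U_i(s)$ with $s\preceq1+\alpha\sqrt n$. Proposition~\ref{prop:rough}(a) gives the bound
\[
\alpha\min\Bigl(1,\frac{1+\alpha\sqrt n}{n\alpha^{3/2}\ell^{d+2}}\Bigr)\le\frac{n^{-2/3}+\sqrt{\alpha/n}}{\ell^{d+2}}\le\frac{2\ell}{\sqrt n}\qquad(\alpha\le\ell^{2d+6}).
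\]
Sum over $i$, $k$ and dyadic $\alpha\ge1/(2n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unb}]
We let the path linger near the origin and sweep a ridge across it by a very small perturbation. Let $e_1,\dots,e_d$ be the standard basis and $u^k:=\ip{u}{e_k}$. Give mass $2$ to $P_1=e_1$ and mass $1$ to $P_2=e_2-e_1$. Give mass $3$ to each of $P_3=-e_1$, $-e_1-e_2$ and $-e_1-e_2\pm e_k$, $3\le k\le d$.

If the open halfspace $\{\ip{\cdot}{u}>0\}$ has mass less than $3$, then $u^1\ge0$, $u^1+u^2\ge0$, $|u^k|\le u^1+u^2$ for $k\ge3$, and either $u^2\le u^1$ or $u^1=0$. These two compact sets of directions have compact neighborhoods $K_1,K_2$ such that, with $y_0:=e_2-2e_1$,
\begin{align*}
&\ip{P_1}{u}>0,\quad\ip{P_3}{u}<0,\quad\ip{y_0}{u}<0&&\text{on }K_1,\\
&\ip{P_2}{u}>0,\quad u^2>0,\quad\ip{y_0}{u}>0&&\text{on }K_2.
\end{align*}
By compactness, for $u\notin K_1\cup K_2$ the halfspace $\{\ip{\cdot}{u}\ge c\}$ has mass at least $3$. Let $O$ be a nonempty open set of vectors $y$ with $\ip{y}{u}<0$ on $K_1$ and $\ip{y}{u}\ge2$ on $K_2$.

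Let $1/\omega$ be the total mass plus $0.1$. Choose a smooth path $\phi$ on $[0,2]$ which is $0$ on $[0,\omega/20]$ and which, before time $1$, rests at each of the points for $\omega$ times its mass. Let $\chi:[0,2]\to[0,1]$ be smooth and equal to $1$ during the rest at $P_3$, with $\ip{\phi}{u}<0$ on its support for all $u\in K_1$. Put $\phi_\lambda:=\phi-\lambda\chi e_2$. Fix a small $r>0$, and condition on $E:=\{\sup_{[0,2]}|B|\le r^2\}$. For $|\lambda|\le r$ form the walk from $\phi_\lambda+B$ instead of $B$.

Assume regular gaps, and let $2\le i\le\omega n/50$. Write $m_k(\lambda):=\min_{K_k}N(X_i,\cdot)/(\omega n)$. Up to errors $o(1)$ the following holds.
\begin{itemize}
\item Directions outside $K_1\cup K_2$ have count at least $3\omega n$.
\item The value $m_1$ does not depend on $\lambda$, and $u=e_1$ shows that $2\le m_1\le2.1$.
\item We have $m_2(-r/2)\ge3$. Indeed, $P_1$ and the displaced $P_3$ add up to $re_2/2$, so one of them is counted together with $P_2$.
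\item We have $m_2(r/2)\le1.1$, as the direction of $e_2-re_1/4$ shows.
\end{itemize}
Since $m_2$ is nonincreasing, $\lambda^*:=\inf\{\lambda:m_2(\lambda)\le m_1\}$ lies in $[-r/2,r/2]$.

Let $\lambda^*-n^{-1/2}<\lambda<\lambda^*$. Then $u_i\in K_1$ and $D(X_i)=\omega nm_1$. Raising $\lambda$ by $2n^{-1/2}$ moves each data point by at most $2$ and makes $m_2\le m_1$. So, at the value $\lambda$, we have $D(X_i+y)\le D(X_i)$ for all $y\in O$. If both $X_{i\pm1}-X_i$ lie in $O$, it follows that $\psi^*(\sigma_i,\eta_i)=2$. This last condition does not involve $\lambda$. By the law of large numbers it holds for at least $cn$ indices with probability tending to $1$, also given $E$, and $c$ does not depend on $r$. With that probability, the average of $n^{-1/2}\sum_i\psi^*(\sigma_i,\eta_i)$ over $\lambda\in[-r,r]$ is at least $c/r$.

By the Cameron--Martin formula and integration by parts, the laws of $\phi_\lambda+B$ given $E$ have densities with respect to Wiener measure which are bounded uniformly in $\lambda$. The $L^1$ convergence in Proposition~\ref{prop:ridge} therefore carries over to them, and $\operatorname{ess\,sup}\Lambda\ge c/r$. Let $r\to0$.
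\end{proof}

\section{Application: animal movement}\label{sec:appl}

The classical turning point test of the random walk hypothesis compares $2\sqrt n(\hat q_n-\frac12)$ with a normal quantile $z$. By Theorem~\ref{thm:turn}, its rejection probability under the hypothesis tends to $P(Z_0+2\Lambda>z)$, or to $P(|Z_0+2\Lambda|>z)$ in the two-sided version. Both are strictly larger than the nominal level. The error is in the direction of antipersistence, and a longer track does not remove it. The same test based on $\tilde q_n$ has the correct asymptotic level for all walks of Definition~\ref{def:walk}. It needs only the minimal halfspaces which are found in computing the depths.

The simulation in Table~2 of \citet{BS} averages $1000$ walks of $1000$ steps and gives the turning rate $0.5028$. The excess over $1/2$ is about five times the Monte Carlo error $0.0005$, and its sign agrees with Theorem~\ref{thm:turn}. It corresponds to a shift of about $0.2$ in the test statistic. The turning rates of the $15$ seal pups in their Table~1 give values of the statistic between about $5$ and $11$, which a shift of that size does not explain. These comparisons use the published tables only. They are indicative, since the reference sample and the treatment of ties behind the tables are not specified.

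\section{Discussion}\label{sec:disc}

When a random walk is ranked by its own track, the geometry of the ranking enters the pattern frequencies at the same order as the sampling noise. It does so through the normals of the depth contours and through the ridges. The stability estimates of Section~\ref{sec:stab} make it possible to separate the two effects in every dimension.

Three questions remain open. First, we have no closed form for the law of $\Lambda$, or even for its mean. Second, a pattern of order $3$ is determined by comparisons with one base point, whereas longer patterns require a joint analysis of several tangent hyperplanes. Third, our perturbation arguments use the embedding of the walk in Brownian motion. They do not cover arbitrary step distributions, nor the correlated and biased walks that serve as alternatives in movement ecology.

\appendix

\section{Visits to slabs}\label{app:count}

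We use the following \emph{restart principle}. Consider a sum of adapted indicators whose remaining part always has conditional expectation at most $K\ge1$. After any stopping time it gains more than $2K$ with conditional probability at most $1/2$. Restarting $\rho$ times shows that the sum is typically $O_*(K)$.

Typically the path stays in the ball of radius $n$. Within this ball, every slab is approximated from inside and outside, up to a width of $n^{-10}$, by members of a fixed family of polynomial size. It therefore suffices to treat nonrandom slabs.

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Let $l\ge\rho$. Given the walk up to time $j$, the point $X_{j+l}$ lies in a given slab of width $\delta$ with probability at most $C\delta/\sqrt l$. The intersection in (b) has a planar cross-section of area $\delta\delta'/\sin\vartheta$, so it is hit with probability at most $C\delta\delta'/(l\sin\vartheta)$. In (c), the probability of a visit $l$ times later is at most $C\rho/\sqrt l$, and $l\le3n/w^2$. Sum over $l$ and apply the restart principle.
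\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Put $b':=\rho^2b$, $K:=\lfloor n_i/(4b')\rfloor$ and $t_k:=T_i+kb'$ for $|k|\le K$. Let $G_i(b)$ be the event that $W$ comes within distance $\sqrt{b'}$ of each hyperplane through $W(T_i+b)$ during at least $\rho$ of the intervals $[t_k,t_{k+1}]$ with $k\ne-1,0$. This event has the stated measurability.

(a) We may assume $K\ge\rho$. Typically $|W(T_i+b)-X_i|\le\sqrt{b'}$. If $G_i(b)$ then fails, there is a $u$ for which the sequence $\ip{W(t_k)-X_i}{u}$ has fewer than $\rho$ \emph{sign changes}, meaning neighboring terms with negative product. The vectors which give each term the same sign as $u$ does, or the sign $0$, form a pointed polyhedral cone. Passing to an extreme ray, we may assume that $u$ is orthogonal to $d-1$ of the vectors $W(t_k)-X_i$, $k\ne0$.

Fix these $d-1$ indices and condition on the corresponding vectors, which determine $u$ up to sign. On either side of $T_i$, the projected path then consists of independent Brownian bridges from $0$ to $0$, followed by a free Brownian motion. We rescale time by $b'$.

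A Brownian motion started at $0$ and observed at the integers up to $l$ has fewer than $\rho$ sign changes with probability $O_*((l+1)^{-1/2})$. To see this, let $s_0=0$, and let $s_{r+1}$ be the first zero after $s_r+2$. Each interval $(s_r,s_r+2]$ contains a sign change with conditional probability at least $1/4$. So typically there are $\rho$ of them before $s_{\lceil8\rho\rceil}$, and $P(s_{\lceil8\rho\rceil}>l)\le C\rho\sqrt{\rho/l}$. For a bridge of length $l$ the bound is $O_*(1/l)$. Indeed, its first third and its reversed last third have joint density at most $\sqrt3$ with respect to two independent Brownian motions. Since
\[
\sum_{l_1+\dots+l_r+l=K}\frac1{l_1\cdots l_r\sqrt{l+1}}\preceq K^{-1/2}\qquad(0\le r<d),
\]
summation over the indices on both sides gives $P(G_i(b)^c)\preceq1/K\preceq b/n_i$.

(b) Fix a slab of width $\delta\in[b^{-1/2}/2,b^{1/2}]$. Start a trial whenever $W$ is within $3\sqrt{b'}$ of the slab, at least time $b'$ has passed since the previous start, and at least time $b'$ remains until $T_n$. For a trial started at time $s$, count the $X_j$ in the slab with $j\in J$ and $T_j-s\in[b'/2,b']$. This count has conditional mean $\mu\ge c\delta\sqrt{b'}\ge c\rho$. Its conditional second moment is at most $C\mu(\rho+\delta\sqrt{b'})\le C\mu^2$. By the Paley--Zygmund inequality it exceeds $2\delta\sqrt b$ with conditional probability at least $c$.

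At most one trial uses times within $b$ of $T_i$, and we skip it. If $\rho/4$ other trials take place, then typically one of them succeeds. On $G_i(b)$ at least $\rho/3$ trials take place for the inner approximation of each slab in the statement.
\end{proof}

\section{Local times}\label{app:loc}

Lemma~\ref{lem:loc} is a variant of results of \citet{Bass}, \citet{Borodin} and \citet{Jacod}. We include a proof because we need very small failure probabilities.

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
(a) Write hyperplanes as $\{\ip{\cdot}{u}=r\}$, and consider two of them with $\delta:=|u-u'|+|r-r'|\le1$. In Tanaka's formula, the difference of the two stochastic integrals has quadratic variation at most
\[
2\delta^2+8\int_0^11_{\{|\ip{B_t}{u}-r|\le\delta(1+\sup|B|)\}}\,dt.
\]
Both $\sup_{[0,1]}|B|$ and the maximal local time of $\ip{B}{u}$ have Gaussian tails. By the Burkholder--Davis--Gundy inequality, the difference of the two local times has $L^q$ norm at most $Cq^C\sqrt\delta$ for all $q\ge2$. Kolmogorov's chaining argument with $q=\rho$ shows that the H\"older constant of order $1/3$ on $\{|r|\le\rho\}$ is typically $O_*(1)$. The local time typically vanishes for $|r|>\log n$. This proves the first two claims, and the third follows by Brownian scaling.

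(b) Let $\mathcal G_l$ be generated by the gaps and the path up to $T_l$. Put $\zeta_i:=\phi(z_i,\boldsymbol\xi_i)-\bar\phi\,(\lambda_{T_{i+1}}-\lambda_{T_i})$. Then $\E[\zeta_i\mid\mathcal G_{i-2}]=f(z_{i-2})$, where $|f|\le Cw$ and $\int(1+|z|)|f(z)|\,dz\le Cw^2$. The occupation formula and $\E\tau_1=1$ give $\int f=0$. The one-dimensional normal density with variance $t$ has derivative at most $C/t$, and $P(T_l<l/2)\le e^{-cl}$. Hence $|\E[\zeta_{i+l}\mid\mathcal G_i]|\le Cw^2/l$ for $l\ge2$. In the same way, the conditional means of $|\zeta_{i+l}|$ and $\zeta_{i+l}^2$ are at most $Cw/\sqrt l$ and $Cw^2/\sqrt l$.

Expanding the square gives $\Var(\sum_i\zeta_i\mid\mathcal G_l)\le K^2$ for all $l$, where $K^2:=Cw^3\sqrt k\log n$. The martingale $\E[\sum_i\zeta_i\mid\mathcal G_l]$ starts at $O_*(w^2)$, and its increments are typically $O_*(w^2)$. By Doob's inequality, after any stopping time it moves by more than $2K$ with conditional probability at most $1/4$. Typically it makes at most $\rho$ such moves, which proves (b).

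(c) Let $Q$ be a fixed halfspace. The martingale $\sum_{j<n}(\tau_{j+1}-1)1_Q(X_j)$ is typically $O_*(\sqrt n)$ by Bernstein's inequality. The sum $\sum_{j<n}\tau_{j+1}1_Q(X_j)$ differs from $\int_0^{T_n}1_Q(W(t))\,dt$ by at most $\rho$ times the number of data points within $\rho$ of the boundary of $Q$. This number and $|T_n-n|$ are $O_*(\sqrt n)$, which gives the first claim. For the second, apply (b) to the indicator of a slab, and note that the local time between times $n$ and $T_n$ is $O_*(n^{1/4})$. Both bounds extend from a family of polynomial size to all $x,u,\delta$ by (a) and Lemma~\ref{lem:up}(a).
\end{proof}

\end{document}
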